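# Approximate Equilibria of Networked Markov Potential Games Can Require Observing Doubly Exponentially Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable learning in networked games rests on the premise that each agent can play near equilibrium after observing a small part of the network. We consider Markov potential games on graphs of bounded degree, and measure a stationary policy by the expected Nash gap of its worst agent. We construct games in which this gap is $\Omega(1/\log\log q)$ whenever each agent reads at most $q$ local states. The bound holds even if the states are chosen adaptively from anywhere in the network and the agents share a public random signal. The games have a large constant degree, and their number of agents and local state and action sets are of size polynomial in $q$. For action-independent transitions, we prove a matching upper bound that uses a public signal. In that setting, accuracy $\epsilon$ requires $\exp(\exp(\Theta(1/\epsilon)))$ observations in the worst case, and the best guarantee for $\kappa$-hop policies is $\Theta(1/\log\kappa)$. We also give a singly exponential lower bound with binary actions.

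## 1 Introduction

When many self-interested agents share a network, none of them can monitor all the others. A theory of learning for such systems must therefore say how much an agent needs to observe. Potential games [1] and Markov potential games (MPGs) [2, 3] are a natural setting for this question, since every selfish improvement in them raises one common function.

Several positive results are available. For cooperative networks, Qu, Wierman and Li [4] showed that Q-functions depend exponentially weakly on distant agents when each policy uses only its own state. Zhang et al. [5] bounded the optimality gap of $\kappa$-hop policies by an inverse polynomial in $\kappa$, under entropy regularization and weak interactions. Zhou et al. [6] analyzed networked MPGs in which both policies and deviations use only the agent's own state. The work closest to ours is by Shibl and Gupta [7]. They state that natural policy gradient with $\kappa$-hop policies reaches an $\epsilon$-equilibrium against all deviations, with $\epsilon=r_{\max}\gamma^{\kappa+1}/(1-\gamma)$. On a graph of bounded degree, each agent would then need to observe only $\mathrm{poly}(1/\epsilon)$ others.

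Less is known about lower bounds. DeWeese and Qu [8] prove one for a cooperative model, and it is exponentially small in the visibility radius. Distributed computing gives bounds on the number of rounds needed for exact equilibria of graphical games, in terms of the network size and degree [9, 10]. Babichenko and Rubinstein [11] bound the total communication needed in general potential games. However, these results do not determine how many states one agent must read to reach a given accuracy in a network of any size. In particular, a lower bound on the radius leaves open that a few well-chosen distant observations suffice.

In this paper, we show that the number of observations can be doubly exponential in $1/\epsilon$. The lower bound concerns the existence of a policy, so it applies to every learning algorithm. It holds for games of constant degree whose states mix in two steps and have no long-range correlation, with local state and action sets that grow as $\epsilon$ decreases. It follows that the guarantee in [7, Theorem 2] does not hold as stated, and that no bound of order $o(1/\log\kappa)$ can replace it. We also show that our rate is exact for action-independent transitions when a public signal is available. In the same setting, the gap of the *average* agent can be made $O(1/\kappa)$. Satisfying every agent can thus need an exponentially larger radius than satisfying the average one.

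The proofs borrow several known ideas. Hiding a long improving path is standard in lower bounds for local search [11, 12], as are geometrically growing weights [13]. Sparse linear systems are a standard way to defeat algorithms that make few queries [14]. Our upper bound uses the shifting technique of [15]. The new ingredient is a hierarchy of $K+1$ classes of agents that forces about $2^K$ sequential deductions while every incentive stays of constant size.

Section 2 sets up the model. Section 3 states the main theorem and proves it. Section 4 gives two examples that clarify its assumptions, and Section 5 lists open questions.

## 2 Model

### 2.1 Markov Potential Game

We use the model of [7] with $r_{\max}=1$. The agents are the vertices of a finite undirected graph. Let $\mathcal N_i^\kappa$ be the set of agents within distance $\kappa$ of agent $i$, and let $\mathcal N_i=\mathcal N_i^1$. A networked game has the following components.

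- Agent $i$ has a finite state set $\mathcal S_i$ and a finite action set $\mathcal A_i$.
- Its reward $r_i(s,a)\in[0,1]$ depends only on $(s_{\mathcal N_i},a_{\mathcal N_i})$.
- The transitions factor as $P(s'|s,a)=\prod_iP_i(s_i'|s_{\mathcal N_i},a_{\mathcal N_i})$.
- The discount factor is $\gamma\in(0,1)$, and the initial state has law $\mu$.

A stationary policy $\pi_i$ maps global states to distributions on $\mathcal A_i$. Write $V_i^\pi(s)=\mathbb E[\sum_{t\ge0}\gamma^tr_i(s^t,a^t)\mid s^0=s]$, and let $V_i^\pi(\mu)$ be its mean under $\mu$. The game is an MPG if some function $\Phi$ satisfies
$$V_i^{(\pi_i',\pi_{-i})}(s)-V_i^{\pi}(s)=\Phi^{(\pi_i',\pi_{-i})}(s)-\Phi^{\pi}(s)\qquad\text{for all }i,\pi,\pi_i',s.\tag{1}$$

Suppose that $P$ does not depend on the actions. Then (1) holds if and only if every stage game $(r_i(s,\cdot))_i$ has an exact potential $\phi(s,\cdot)$. For sufficiency, take $\Phi$ to be the discounted value of $\phi$, as in [2, 3]. For necessity, fix the policies outside one state $s$ and let the agents play $a$ at $s$. Then $V_i(s)$ equals a constant plus $G\,r_i(s,a)$, where $G\ge1$ is the expected discounted number of visits to $s$. Hence $\Phi(s)/G$ is a stage potential.

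### 2.2 Policies with Limited Information

**Definition 1.** In a *$\kappa$-hop policy*, each $\pi_i(\cdot|s)$ depends only on $s_{\mathcal N_i^\kappa}$. In a *$q$-observation policy*, each agent reads the current local states of at most $q$ agents and then acts. It may choose these agents anywhere, adaptively, and with independent private randomness. A policy *with a public signal* is a family $\pi^\omega$ of such policies, where $\omega$ is drawn independently of the states and is seen by everyone.

The policies may depend on the full description of the game. If the maximum degree is at most $\Delta$, with $\Delta\ge2$, then a $\kappa$-hop policy is a $\Delta^{\kappa+1}$-observation policy.

**Definition 2.** The *Nash gap* of a policy is
$$\mathrm{Gap}(\pi)=\max_i\ \mathbb E_\omega\Big[\max_{\pi_i'}V_i^{(\pi_i',\pi^\omega_{-i})}(\mu)-V_i^{\pi^\omega}(\mu)\Big],$$
where $\pi_i'$ ranges over all stationary policies.

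Without a signal, this is the gap used in [3]. An $\epsilon$-equilibrium in the sense of [7] limits the gain from deviating at every initial state, so its Nash gap is at most $\epsilon$.

For a profile $\sigma$ of independent mixed actions, define the *regret*
$$g_i(s,\sigma)=\max_{a_i}r_i(s,a_i,\sigma_{-i})-r_i(s,\sigma)\in[0,1].$$
With action-independent transitions, the law $d_\mu=(1-\gamma)\sum_t\gamma^t\mu P^t$ does not depend on the policy. A best response then maximizes the reward state by state, so
$$(1-\gamma)\,\mathrm{Gap}(\pi)=\max_i\ \mathbb E_{\omega}\,\mathbb E_{s\sim d_\mu}\,g_i(s,\pi^\omega(s)).\tag{2}$$

### 2.3 Problem Considered

Fix the maximum degree and the discount factor. We ask for the smallest Nash gap that can be guaranteed as a function of $q$, or of $\kappa$. Like the guarantee in [7], the answer must be independent of the number of agents and of the sizes of the local state and action sets.

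## 3 Proposed Construction

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C,\Delta_0>0$ such that the following hold for every $\gamma\in(0,1)$.*

*(a) For every integer $q\ge16$, there is a networked MPG with action-independent transitions and degree at most $\Delta_0$ in which every $q$-observation policy, with or without a public signal, satisfies*
$$\mathrm{Gap}(\pi)\ge\frac{c}{(1-\gamma)\ln\ln q}.$$
*The number of agents and all $|\mathcal S_i|$ and $|\mathcal A_i|$ are at most $q^C$. The law $\mu$ is stationary and is reached in two steps from every state. Under $\mu$, two sets of agents at distance greater than two have independent states.*

*(b) Let $\Delta,\kappa\ge2$. Every networked MPG with action-independent transitions and degree at most $\Delta$ has a $\kappa$-hop policy with a public signal such that*
$$\mathrm{Gap}(\pi)\le\frac1{1-\gamma}\left(\frac{4\ln(2\Delta)}{\ln\kappa}+\frac{2(\Delta+1)}{\sqrt\kappa}\right).$$

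Fix $\gamma$ and $\Delta\ge\Delta_0$, and allow a public signal. Taking $q=\Delta^{\kappa+1}$ shows that the best guarantee over the games in part (b) is $\Theta(1/\log\kappa)$ for $\kappa$-hop policies and $\Theta(1/\log\log q)$ for $q$-observation policies.

The idea behind part (a) is as follows. Each agent guesses a secret string of length $T$. Its $\ell$-th symbol can be deduced from the $(\ell-1)$-th symbols of two other agents, and finding it takes a number of observations exponential in $\ell$. Paying in proportion to the length of the correct prefix would give an incentive of only $1/T$ per symbol.

We instead pay class $k$ for leading class $k+1$ on the scale $2^k$. If class $k-1$ leads class $k$ by $2^{k-1}$, then class $k$ gains a constant by learning from it. Near equilibrium, the lead must therefore double from each class to the next. The class sizes grow geometrically, so the harm that this progress does to class $k-1$ is negligible in the potential.

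### 3.1 The Network

Set $R=2^{25}$ and $\eta=2^{-54}$. For an integer $K\ge1$, let $H=2^K$ and $T=4H$. The agents form classes $\mathcal C_0,\dots,\mathcal C_K$ of sizes $n_k=R^kn_0$.

A *pattern* lists at most nine *slots* for each $k\in\{0,\dots,K\}$, and assigns each slot to one of the classes $k-1$, $k$, $k+1$. A *panel of type $k$* fills each of these slots with an agent of the assigned class and a nonzero coefficient in a prime field $\mathbb F_p$.

Suppose that every agent $i$ has a label $w_i\in\mathbb F_p\setminus\{0\}$. We call a panel *degenerate for $w$* if the products (coefficient) $\times$ (label) sum to zero over some nonempty set of its slots. Lemma 2 provides a sparse family of panels that behaves like a random one for all labelings at once.

**Lemma 2.** *There are absolute constants $p,M,D,C_0$ with the following property. For every $K$ and every pattern, with $n_0=2^{C_0H}\ge36/\eta^2$, there is a family of panels, at most $Mn_k$ of type $k$, such that:*

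1. *The agents in a panel are distinct, and every agent lies in at most $D$ panels. The agent–panel incidence graph has no cycle of length at most $4H$.*
2. *Choose, for each slot of type $k$, any subset of its class, and let $\rho$ be the product of the densities of these subsets. The number of type-$k$ panels whose agents all lie in the chosen subsets is within $2\eta Mn_k$ of $\rho Mn_k$.*
3. *For every $w$, at most $2\eta Mn_k$ panels of type $k$ are degenerate for $w$.*

*Proof.* Take a prime $p>1+2^9/\eta$. Draw $Mn_k$ panels of each type $k$, choosing all agents and coefficients independently and uniformly. For a fixed $w$, a panel is degenerate with probability at most $2^9/(p-1)\le\eta$.

For type $k$, there are at most $2^{9Rn_k}$ choices of subsets and at most $p^{3Rn_k}$ labelings of the relevant classes. By Hoeffding's inequality, each corresponding count differs from its mean by more than $\eta Mn_k$ with probability at most $2e^{-2\eta^2Mn_k}$. Choose the constant $M\ge12R/\eta$ so large that the union of these events has probability at most $e^{-n_k}$. It now suffices to obtain property 1 by deleting at most $\eta Mn_k$ panels of each type $k$.

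Let $d=27MR$ and $D=2d^2$. At most $dn_k$ of the slots drawn belong to class $k$. The number $\deg(i)$ of slots filled by agent $i$ is therefore binomial with mean at most $d$, and $\mathbb E\deg(i)^2\le D$. Hence
$$X_k=\sum_{i\in\mathcal C_k}(\deg(i)-D)_+\le\frac1D\sum_{i\in\mathcal C_k}\deg(i)^2$$
has mean at most $n_k$. Changing one slot changes $X_k$ by at most one, so McDiarmid's inequality gives $\Pr(X_k>2n_k)\le e^{-2n_k/d}$. Outside these events, deleting the excess panels of every agent removes at most $6Rn_k\le\eta Mn_k/2$ panels of type $k$.

Next, count the cycles through $m$ panels, treating a repeated agent within a panel as the case $m=1$. Such a cycle is specified by distinct entry and exit slots in each panel, where each exit holds the same agent as the next entry. Each coincidence has probability $1/n_k$, where $k$ is the class of the entry. Summing these probabilities gives a factor of at most $(K+1)d$ for the first entry and at most $d$ for each later entry. Each exit has at most eight choices. The expected number of these cycles is thus at most $(K+1)(8d)^m$.

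For large $C_0$, the sum over $m\le2H$ is at most $n_0/4$. With probability at least $3/4$, we can then destroy all short cycles by deleting at most $n_0\le\eta Mn_k/2$ panels. For large $C_0$, the other failure probabilities sum to less than $1/2$. ∎

### 3.2 The Game

A *check* is a group of three slots, consisting of one *head* and two *tails*. For $k<K$, a panel of type $k$ has the three checks below. A panel of type $K$ has only check 1.

| Check | Head | Both tails |
|---|---|---|
| 1 | $\mathcal C_k$ | $\mathcal C_{k-1}$, or $\mathcal C_0$ if $k=0$ |
| 2 | $\mathcal C_k$ | $\mathcal C_{k+1}$ |
| 3 | $\mathcal C_{k+1}$ | $\mathcal C_{k+1}$ |

Apply Lemma 2 to this pattern, and join two agents if they share a panel. The degree is at most $\Delta_0=8D$.

*States and Dynamics.* A *key* is a string $x_i=(x_i(1),\dots,x_i(T))\in\mathbb F_p^T$, and we set $x_i(0)=0$. Consider a check with head $h$, tails $j,j'$ and coefficients $\alpha,\beta,\beta'$. Its *value* under the keys $x$ is the string $y$ given by
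$$y(\ell)=\alpha\,x_h(\ell)+\beta\,x_j(\ell-1)+\beta'x_{j'}(\ell-1),\qquad\ell=1,\dots,T.\tag{3}$$
The state of agent $i$ consists of a key and one string for each check that $i$ heads. In a transition, these strings are replaced by the values of the checks under the current keys, and the key is redrawn uniformly. This kernel is local, has product form, and ignores the actions.

Let $\mu$ be the law after two transitions. Under $\mu$, the stored strings are the check values of uniform keys $x$, which we call the *hidden keys*. The stored keys are uniform and independent of $x$. This law does not depend on the starting state, so it is stationary and $d_\mu=\mu$. The state of $i$ depends only on its stored key and on $x_{\mathcal N_i}$, which gives the independence claimed in Theorem 1.

*Actions.* Agent $i$ chooses a string $a_i\in\mathbb F_p^T$, which we view as a guess of $x_i$. We set $a_i(0)=0$.

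*Rewards.* The *score* of a check is the largest $L\in\{0,\dots,T\}$ such that (3) holds for all $\ell\le L$, with the actions in place of $x$ and the stored string as $y$. Let $L_1,L_2,L_3$ be the scores in a panel. Let $\psi_k(u)$ be the number $\frac12+u/2^{k+2}$ clipped to $[0,1]$. The panel pays
$$F=\begin{cases}\psi_k(L_1-L_3)+\psi_k(L_2-L_3)&\text{if its type is }k<K,\\ L_1/T&\text{if its type is }K.\end{cases}$$
The reward $r_i$ is the sum of $F/(2D)$ over the panels containing $i$, so it is local and lies in $[0,1]$. The sum of $F/(2D)$ over all panels is a stage potential. Hence the game is an MPG.

### 3.3 Analysis

Fix hidden keys $x$ and a state $s$ that stores their check values. For an action profile $a$, let $z_i$ be the length of the longest common prefix of $a_i$ and $x_i$. Call a labeling $w$ *compatible* with $a$ if
$$w_i=a_i(z_i+1)-x_i(z_i+1)\qquad\text{whenever }z_i<T.$$
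Such a labeling exists, and it remains compatible when an agent switches to its hidden key. The next lemma shows that wrong guesses cannot conceal one another outside degenerate panels.

**Lemma 3.** *Let $w$ be compatible with $a$. In a panel that is not degenerate for $w$, a check with head $h$ and tails $j,j'$ has score $\min(z_h,z_j+1,z_{j'}+1)$.*

*Proof.* Call this minimum $L$. The equations with $\ell\le L$ involve only correct symbols, so they hold. Suppose that $L<T$. The two sides of equation $L+1$ then differ by the sum of (coefficient) $\times$ (label) over the slots that attain the minimum. This sum is nonzero. ∎

We now show that some class has constant regret unless many agents know half of their hidden keys. For a profile $\sigma$ of independent mixed actions, let $\nu_k$ be the law of $z_i$ when $i$ is uniform in $\mathcal C_k$ and $a_i\sim\sigma_i$.

**Lemma 4.** *If $\nu_k(z\ge2H)<1/2$ for every $k$, then some class $k$ satisfies*
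$$\frac1{n_k}\sum_{i\in\mathcal C_k}g_i(s,\sigma)\ge c_1:=2^{-21}M/D.$$

*Proof.* Let $m_k<2H$ be an integer median of $\nu_k$. Take the least $k$ such that $k=K$ or $m_k<m_{k+1}+2^k$, and write $b=m_k$.

If $k\ge1$, minimality gives $m_{k-1}\ge b+2^{k-1}$. So the class that supplies the tails of check 1 gives probability at least $1/2$ to the event
$$z+1\ge b+2^{k-1}.\tag{4}$$
This also holds for $k=0$, since then $z\ge b$ implies (4). Note that $b+2^{k-1}\le T$.

We next define *good* panels of type $k$ by restricting $z$ in at most six slots. In a good nondegenerate panel, one agent of $\mathcal C_k$ will raise $F$ by at least $1/8$ by switching to its hidden key. All scores below are computed from Lemma 3.

*Case 1: $k=K$.* Require $z\le b$ for the head of check 1, and (4) for its tails. When the head switches, $L_1$ rises from at most $b$ to at least $b+2^{K-1}$. So $F$ rises by at least $2^{K-1}/T=1/8$.

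If $k<K$, then $m_{k+1}>b-2^k$, so $\nu_{k+1}(z>b-2^k)\ge1/2$. One of the next two cases therefore applies.

*Case 2: $\nu_{k+1}(|z-b|<2^k)\ge1/4$.* Restrict check 1 as in Case 1, and require $|z-b|<2^k$ in all three slots of check 3. Then $|L_3-b|<2^k$. The function $\psi_k$ is affine on $[-2^{k+1},2^{k+1}]$. Hence, when the head of check 1 switches, $F$ rises by at least
$$\psi_k(b+2^{k-1}-L_3)-\psi_k(b-L_3)=1/8.$$

*Case 3: $\nu_{k+1}(z\ge b+2^k)\ge1/4$.* Let $m$ be a median of $\nu_{k+1}$ conditioned on $z\ge b+2^k$. Require $b+2^k\le z\le m$ in all three slots of check 3. In check 2, require $z\le b$ for the head and $z\ge m$ for the tails. When that head switches, $L_2-L_3$ rises from at most $-2^k$ to at least $0$. So $F$ rises by at least $1/4$.

In each case, the product of the probabilities of the restrictions is at least $\frac12\cdot8^{-5}=2^{-16}$. Now draw $a\sim\sigma$. The density of agents that meet one restriction is an average of at least $n_0$ independent indicators, so its expected distance from its mean is at most $n_0^{-1/2}\le\eta/6$. The expected product of the densities is therefore at least $2^{-16}-\eta$. By properties 2 and 3 of Lemma 2, the expected number of good nondegenerate panels is at least $(2^{-16}-5\eta)Mn_k$.

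Consider the total gain
$$\Gamma(a)=\sum_{i\in\mathcal C_k}\ \sum_{\text{panels containing }i}\big[F(x_i,a_{-i})-F(a)\big].$$
Every term is at least $-2$. In a nondegenerate panel, a switch to the hidden key cannot lower a score, and $F$ is nondecreasing in $L_1$ and $L_2$. Negative terms thus have only two sources.

- The panel is degenerate. There are at most $6\eta RMn_k$ such panels of types $k-1$, $k$ and $k+1$, each with at most nine terms.
- The agent lies in check 3 of a panel of type $k-1$. There are at most $3Mn_k/R$ such terms.

It follows that
$$\mathbb E\,\Gamma(a)\ge Mn_k\left(\frac{2^{-16}-5\eta}{8}-108\eta R-\frac6R\right)\ge2^{-20}Mn_k.$$
Since $x_i$ is one of the actions available to agent $i$, we have $\sum_{i\in\mathcal C_k}g_i(s,\sigma)\ge\mathbb E\,\Gamma(a)/(2D)$. ∎

Lemma 5 shows that long correct prefixes cannot be found with few observations.

**Lemma 5.** *Let $qD<2^H-1$ and $s\sim\mu$. Under any $q$-observation policy with a public signal, every agent $i$ has $\Pr(z_i\ge2H)\le p^{-H}$.*

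*Proof.* Regard the right sides of (3) as linear forms in the variables $x_j(\ell)$ with $\ell\ge1$. Call the number $\ell$ in (3) the *index* of the form. Suppose that a nonzero combination of $x_i(H+1),\dots,x_i(2H)$ equals a combination of these forms. Call a form *used* if its multiplier is nonzero. We claim that the used forms come from at least $2^H-1$ panels.

Some used form contains one of the target variables, so its index is at least $H+1$. Make it generation 1 of a tree. Any form of index $\ell\ge2$ contains three variables, which belong to distinct agents and have positions at least $\ell-1$. Consider the two variables other than the one through which the form was reached. Unless it belongs to agent $i$, each of them must cancel, so it occurs in another used form of index at least $\ell-1$. Take these two forms as the children.

A variable occurs in at most one form of each panel, so each child comes from a different panel than its parent. The branches therefore follow non-backtracking walks from $i$ in the incidence graph. By property 1 of Lemma 2, such walks of length at most $2H$ never return to $i$, and different walks have different endpoints. Forms in generation $r\le H$ have index at least $H+2-r\ge2$. The tree thus has $H$ complete generations, whose $2^H-1$ forms lie in distinct panels. This proves the claim.

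Now fix the signal, the private randomness of $i$ and the stored keys, all of which are independent of $x$. Conditioned on any sequence of observations, $x$ is uniform on an affine space defined by the forms of at most $qD$ checks. By the claim, no nonzero combination of the $H$ target symbols is constant on this space. These symbols are therefore jointly uniform, and the agent guesses all of them with probability $p^{-H}$. ∎

For the upper bound, we use the standard analysis of best responses in a potential game. Take any game as in Theorem 1(b). Fix default actions, a rule for breaking ties, and a proper coloring of the graph with $\Delta+1$ colors.

For a set $B$ of agents and a state $s$, run the following process from the default profile. In each round, draw a uniform color, and let the agents of that color in $B$ switch to best responses. Stop after a number of rounds that is uniform on $\{0,\dots,\kappa-1\}$, and call the result $a^B(s)$.

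**Lemma 6.** *Given the random draws, $a_i^B(s)$ depends only on $s_{\mathcal N_i^\kappa}$. Moreover, for every $s$,*
$$\sum_{i\in B}\mathbb E\,g_i(s,a^B(s))\le\frac{(\Delta+1)|B|}{\kappa}.$$

*Proof.* By induction, an action after $t$ rounds depends only on states within distance $t$. Agents of one color are not adjacent, so a round raises $\phi(s,\cdot)$ by the sum of their regrets. The expected rise is thus the total regret in $B$ divided by $\Delta+1$. Changing one action changes $\phi$ by at most one, so the total rise over $\kappa$ rounds is at most $|B|$. Averaging over the stopping round gives the bound. ∎

Taking $B$ to be the set of all agents gives the $O(1/\kappa)$ bound for the average agent mentioned in Section 1.

**Proof of Main Result (Theorem 1).**

*(a)* Take the least $K\ge1$ with $2^H-1>qD$, and use the game of Section 3.2. Then $K+1=O(\ln\ln q)$ and $2^H\le(qD+1)^2$. The number of agents and the sizes of the local sets are $2^{O(H)}$, which is at most $q^C$.

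Fix a $q$-observation policy, draw $s\sim\mu$ together with its hidden keys, and let $\sigma=\pi^\omega(s)$. By Lemma 5 and Markov's inequality, the hypothesis of Lemma 4 fails with probability at most $2(K+1)p^{-H}\le1/2$. Regrets are nonnegative, so
$$\sum_{k=0}^K\frac1{n_k}\sum_{i\in\mathcal C_k}\mathbb E\,g_i(s,\pi^\omega(s))\ge\frac{c_1}2.$$
Some agent therefore has expected regret at least $c_1/(2(K+1))$. Equation (2) completes the proof of (a).

*(b)* Let $\lambda$ be a strictly positive probability vector on the agents, and define
$$\bar\lambda_i=\sum_j\lambda_j(2\Delta)^{-\mathrm{dist}(i,j)}.$$
Then $\bar\lambda_i\ge\lambda_i$ and $\sum_i\bar\lambda_i\le\sum_{m\ge0}\Delta^m(2\Delta)^{-m}=2$. The heights $h_i=\log_{2\Delta}\bar\lambda_i$ of adjacent agents differ by at most one.

Let $W=\frac12\log_{2\Delta}\kappa$, and draw $u$ uniformly from $[0,W)$. Partition the agents into *bands* according to $\lfloor(h_i+u)/W\rfloor$. Each agent $i$ plays $a_i^B(s)$, where $B$ is its own band. Given all the draws, this is a deterministic $\kappa$-hop policy.

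An agent has a neighbor in another band with probability at most $2/W$. If it has none, its regret equals $g_i(s,a^B(s))$. Within a band, the weights $\bar\lambda_i$ differ by a factor of at most $(2\Delta)^W=\sqrt\kappa$. Given $u$, Lemma 6 therefore yields
$$\sum_{i\in B}\bar\lambda_i\,\mathbb E\,g_i(s,a^B(s))\le\frac{\Delta+1}{\sqrt\kappa}\sum_{i\in B}\bar\lambda_i.$$
Summing over the bands, the $\lambda$-weighted expected regret at every state is at most
$$\delta:=\frac2W+\frac{2(\Delta+1)}{\sqrt\kappa}.$$

Consider the finite zero-sum game in which one side picks a deterministic $\kappa$-hop policy $\pi$, the other picks an agent $i$, and the first side pays $\mathbb E_{s\sim d_\mu}g_i(s,\pi(s))$. We have shown that every positive $\lambda$ has a reply that pays at most $\delta$. By continuity, so does every $\lambda$. The minimax theorem now gives one distribution over policies that pays at most $\delta$ against every agent. Use this distribution as the public signal and apply (2). ∎

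## 4 Illustrative Examples

Part (a) of Theorem 1 uses growing local sets, and part (b) uses a public signal. The two examples below show what we can prove without each of them.

### 4.1 Parity Game with Binary Actions

Apply Lemma 2 to a simpler pattern, and ignore the coefficients. A panel of type $k<K$ has a head in $\mathcal C_k$ and two tails in $\mathcal C_{k+1}$. A panel of type $K$ has only a head, in $\mathcal C_K$.

*States and Dynamics.* Keys are single bits, and the value of a panel is the parity of its keys. The states and transitions are otherwise those of Section 3.2, so a local state has at most $D+1$ bits.

*Actions.* Each agent chooses one bit.

*Rewards.* A panel pays $1/D$ to each member if the parity of their actions equals its stored value. This is again an MPG.

Given the hidden keys, the state and the signal, let $e_k$ be the probability that a random agent of $\mathcal C_k$ guesses wrongly. Suppose that $e_0>1/4$, and take the largest $k$ with $e_k>1/4$. A wrong head that switches to its key gains $1/D$ if all its tails are right, and otherwise loses at most $1/D$. Agents of $\mathcal C_k$ fill at most $2Mn_k/R$ tail slots. Counting panels as in Lemma 4, the average regret in $\mathcal C_k$ is at least
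$$\frac MD\left(e_k\Big(2\cdot\tfrac9{16}-1\Big)-8\eta-\frac2R\right)\ge\frac M{64D}.$$

For an agent of $\mathcal C_0$, the tree in the proof of Lemma 5 has $K$ complete generations, because generation $r$ contains only panels of type at most $r-1$. If $qD<2^K-1$, the hidden key of this agent is thus uniform given its observations. Hence $\mathbb E\,e_0=1/2$, which gives $\Pr(e_0>1/4)\ge1/3$.

With the least such $K$, every $q$-observation policy with a public signal has
$$(1-\gamma)\,\mathrm{Gap}(\pi)\ge\frac{M}{192D(K+1)}=\Omega\!\left(\frac1{\log q}\right).$$
So $\exp(\Omega(1/\epsilon))$ observations can be necessary even when the degree and all local sets have constant size.

### 4.2 Consensus Problem on a Tree

Take the complete ternary tree of depth $\kappa+1$.

*States and Dynamics.* Each leaf holds a bit, and the other agents have a single state. States never change. Under $\mu$, all leaves hold the same uniform bit.

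*Actions.* Each agent chooses one bit.

*Rewards.* Every edge pays $1/4$ to both endpoints if their actions agree. A leaf receives a further $1/2$ for matching its state. This is an MPG, since each edge payment is shared by its endpoints.

Suppose that all regrets are at most $1/24$ in a state drawn from $\mu$. For a leaf, the common bit is better than the other bit by at least $1/4$, so the leaf errs with probability at most $1/6$. If the three children of an agent each err with probability at most $1/6$, its advantage is at least $\frac14(3\cdot\frac23-1)=\frac14$. By induction, the root errs with probability at most $1/6$.

Under a $\kappa$-hop policy, the root sees no leaf, so this cannot happen for both values of the common bit. Every $\kappa$-hop policy without a signal therefore has $\mathrm{Gap}(\pi)\ge1/(48(1-\gamma))$, and the signal cannot be dropped from Theorem 1(b). This elementary obstruction relies on long-range correlation, and one distant observation removes it. The game of Theorem 1(a) has neither weakness.

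## 5 Conclusion & Future Work

We showed that a potential function, bounded degree and rapid mixing do not make approximate equilibria scalable. For action-independent transitions, a public signal and a sufficiently large fixed degree, the best guarantee for the worst agent is $\Theta(1/\log\log q)$ with $q$ observations and $\Theta(1/\log\kappa)$ with radius $\kappa$. Any faster guarantee needs further assumptions, for instance on the geometry of the network, the strength of the interactions or the sizes of the local sets.

Three questions remain open. For local sets of constant size, our results place the number of observations between singly and doubly exponential in $1/\epsilon$. Our constant $\Delta_0$ is very large, and we do not know whether degree three suffices. Finally, the lower bound applies to the whole class of networked MPGs, but we have not proved a matching upper bound when the actions affect the transitions.

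## References

[1] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[2] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," arXiv:2106.01969.

[3] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: stationary points, convergence, and sample complexity," arXiv:2106.00198.

[4] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, 2022.

[5] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, "Global convergence of localized policy iteration in networked multi-agent reinforcement learning," arXiv:2211.17116.

[6] Z. Zhou, Z. Chen, Y. Lin, and A. Wierman, "Convergence rates for localized actor-critic in networked Markov potential games," arXiv:2303.04865.

[7] M. M. Shibl and V. Gupta, "A scalable game theoretic approach for coordination of multiple dynamic systems," arXiv:2409.11358.

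[8] A. DeWeese and G. Qu, "Locally interdependent multi-agent MDP: theoretical framework for decentralized agents with dynamic dependencies," arXiv:2406.06823.

[9] J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid, "Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory," arXiv:2102.13457.

[10] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, "Distributed algorithms for potential problems," arXiv:2507.12038.

[11] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," arXiv:2011.06660.

[12] D. Aldous, "Minimization algorithms and random walk on the d-cube," *Annals of Probability*, 1983.

[13] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM Journal on Computing*, 1991.

[14] A. Bogdanov, K. Obata, and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," *Proc. FOCS*, 2002.

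[15] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM*, 1994.
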